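\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cleveref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title[Rank 1 solutions of the max-cut SDP]{Rank 1 solutions of the max-cut SDP\\ on graphs of maximum degree three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hong, Lee and Wei determined when the max-cut SDP of a weighted cycle has a rank~1 solution. We treat all graphs of maximum degree three, with arbitrary real weights. On a connected graph of this kind, a rank~1 solution exists in exactly two situations. Either the optimal set is a signed copy of a smaller elliptope, so that every hyperplane rounding of every optimal solution is optimal, or the weights are, up to switching, an equilibrium stress of a convex polygon inscribed in a circle. Existence can be decided in polynomial time, although max-cut is NP-hard on these graphs. More generally, it can be decided in time $2^h$ times a polynomial on graphs with $h$ vertices of degree at least four. The degree bound is sharp: the problem is NP-complete for unweighted graphs of maximum degree four. We also extend the cycle inequality to series-parallel graphs.

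\emph{Keywords:} Max-cut, Semidefinite program, Rank, Subcubic graphs, Equilibrium stress, Series-parallel graphs
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $G=(V,E)$ be a simple graph on $V=[n]$ with real edge weights $w_{ij}$. A \emph{sign vector} $x\in\{\pm1\}^n$ describes a cut of weight $\frac12\sum_{ij\in E}w_{ij}(1-x_ix_j)$, and the \emph{max-cut problem} is to make this weight as large as possible. Edges of weight zero can be deleted and components can be treated separately. We therefore assume throughout that \emph{$G$ is connected, $n\ge2$, and all weights are nonzero}.

Let $\cE_n$ be the \emph{elliptope}, the set of positive semidefinite $n\times n$ matrices with unit diagonal. Replacing $xx^T$ by an arbitrary point of $\cE_n$ gives the \emph{max-cut SDP}
\[
\max_{X\in\cE_n}\ \frac12\sum_{ij\in E}w_{ij}(1-X_{ij}).
\]
We call $(G,w)$ \emph{exact} if this program has an optimal solution of rank~1. In that case its rank~1 solutions correspond to the maximum cuts. Our starting point is the following theorem.

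\begin{theorem}[Hong, Lee and Wei \cite{HLW}]\label{thm:HLW}
A cycle with weights $w_1,\dots,w_n$ is exact if and only if the number of positive weights is even, or $1/|w_m|\ge\sum_{i\ne m}1/|w_i|$ for some $m$. It then has only one rank~1 solution.
\end{theorem}

Since paths are always exact, this settles maximum degree two. We settle the case of \emph{subcubic} graphs, those of maximum degree at most three. On a cycle the maximum cut can be written down, and it only remains to test that cut. On subcubic graphs finding a maximum cut is NP-hard \cite{Yan}, so a different approach is needed.

Our main result, \Cref{thm:main}, classifies the exact subcubic instances together with all their optimal solutions. Outside one geometric family of weights, it shows that exactness can be tested on a single cut, obtained by rounding any optimal solution with any hyperplane. \Cref{thm:alg} gives a deterministic polynomial time test for all subcubic instances and extends it to graphs with few vertices of higher degree. \Cref{thm:hard} shows that no such test exists for maximum degree four, unless $\mathrm P=\mathrm{NP}$. Our general test is an algorithm rather than a formula. We obtain explicit criteria for unweighted subcubic graphs and for weighted series-parallel graphs, a class proposed for study in \cite{HLW}.

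\subsection*{Related work}
The relaxation goes back to Delorme and Poljak \cite{DP1}, and hyperplane rounding to Goemans and Williamson \cite{GW}. Deciding exactness is NP-complete for weighted graphs \cite{DP2}, and Bhardwaj \cite{B} recently proved the same for unweighted graphs. His construction glues copies of $K_6$ at vertices, and our reduction to degree four adapts it. As noted in \cite{B}, exactness is easy on every class where max-cut is easy, such as planar graphs. That observation does not apply to subcubic graphs.

Mirka and Williamson \cite{MW} asked whether an exact instance with a unique maximum cut has a unique optimal solution. Bhardwaj, Gogoi, Narayanan and Pathapati \cite{BGNP} gave a counterexample on a weighted $K_4$, and found new exact families among joins and complete multipartite graphs. We determine all subcubic counterexamples on more than four vertices. Bhardwaj, Chen and Narayanan \cite{BCN} showed that the dual solution of an exact instance can be recovered in polynomial time, a fact we use. They also showed that testing whether a given cut is the only optimal solution is, in general, equivalent to exact semidefinite feasibility. For subcubic graphs this test turns out to take polynomial time.

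Reading a dual solution as an equilibrium stress is a standard idea from rigidity theory \cite{Con,LV}, and the polygons in our classification are special cases of Connelly's tensegrity polygons \cite{Con}. What we add is that no other exceptions occur. The link between signed Laplacians and effective resistance, which underlies our series-parallel formula, appears in \cite{ZB}.

\subsection*{Structure}
\Cref{sec:background} collects the optimality conditions and three classical theorems on polygons. \Cref{sec:results} states the results, with examples, and \Cref{sec:proofs} proves them. \Cref{sec:future} lists open questions.

\section{Background}\label{sec:background}

\subsection{Optimality conditions}
Let $W$ be the symmetric matrix with entries $w_{ij}$ on the edges and zeros elsewhere. The max-cut SDP amounts to minimizing $\Tr(WX)$ over $\cE_n$. Its dual amounts to minimizing $\Tr S$ over the matrices $S=\Diag(d)+W\succeq0$. Both programs are strictly feasible, so both optima are attained, and a feasible pair is optimal if and only if $SX=0$ \cite{VB}. If $X$ is the Gram matrix of unit vectors $u_1,\dots,u_n$, this condition reads
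\begin{equation}\label{eq:cs}
\sum_j S_{ij}u_j=0\qquad(i\in V).
\end{equation}
A \emph{hyperplane rounding} of $X$ is a sign vector $x_i=\operatorname{sign}(g\cdot u_i)$, where $g$ is orthogonal to none of the $u_i$.

We often use the fact that $S\succeq0$ and $f^TSf=0$ imply $Sf=0$. In particular, a dual feasible $S$ has positive diagonal, because none of its rows vanishes. The support of its $i$th row is therefore the set $N[i]$ consisting of $i$ and its neighbors. We write $\one_B$ for the indicator vector of $B\subseteq V$, and $\one=\one_V$.

\subsection{Switching}
For a sign vector $x$, put $D_x=\Diag(x)$ and $c^x_{ij}=-x_ix_jw_{ij}$. Let $L^x$ be the Laplacian with weights $c^x$, so that
\[
f^TL^xf=\sum_{ij\in E}c^x_{ij}(f_i-f_j)^2 .
\]
The only matrix of the form $\Diag(d)+W$ that annihilates $x$ is $D_xL^xD_x$. This gives the following known certificate; see \cite[Lemma 1]{HLW} and \cite[Section 2]{B}.

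\begin{lemma}\label{lem:cert}
The matrix $xx^T$ is optimal if and only if $L^x\succeq0$. In that case $D_xL^xD_x$ is the unique dual optimal solution.
\end{lemma}

\emph{Switching} by $x$ replaces $W$, $X$ and $S$ by their conjugates under $D_x$. It preserves feasibility, optimality and rank. In an exact instance we may thus assume that $\one\one^T$ is optimal.

\subsection{Polygons}
Closed polygons may have self-intersections, and their indices are read modulo $n$.

\begin{theorem}\label{thm:classical}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Reshetnyak \cite{Res}; see also Sallee \cite{Sal}.)} For every closed polygon $u_1\dots u_n$ in a Euclidean space there is a closed plane polygon $q_1\dots q_n$, running once around the boundary of a convex set (possibly a segment), such that $|q_i-q_{i+1}|=|u_i-u_{i+1}|$ and $|q_i-q_j|\ge|u_i-u_j|$ for all $i,j$.
\item[(b)] \textup{(Equality in Fenchel's theorem; see Milnor \cite{Mil}.)} If a closed polygon in a Euclidean space has no three consecutive vertices collinear, and its exterior angles sum to $2\pi$, then it is a strictly convex plane polygon, traversed once.
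\item[(c)] \textup{(Connelly \cite{Con}.)} Let $p_1\dots p_n$ be a strictly convex plane polygon. Let $c_{ij}=c_{ji}$ be positive on its sides and nonpositive on its diagonals, with $\sum_jc_{ij}(p_i-p_j)=0$ for all $i$. Then the Laplacian with weights $c$ is positive semidefinite and has nullity~$3$.
\end{enumerate}
\end{theorem}

\section{Solutions and ranks for graphs of low degree}\label{sec:results}

\subsection{Rank 1 solutions for subcubic graphs}
We first describe the exceptional weights.

\begin{definition}
The weights $w$ are \emph{polygonal} if $G$ is cubic and there are a sign vector $x$ and distinct points $p_1,\dots,p_n$ on the unit circle such that
\begin{itemize}
\item the edges with $c^x_{ij}>0$ are precisely the sides of the convex polygon spanned by the $p_i$, and
\item $\sum_{j:\,ij\in E}c^x_{ij}(p_i-p_j)=0$ for every $i$.
\end{itemize}
\end{definition}

Only Hamiltonian cubic graphs can carry polygonal weights.

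\begin{theorem}\label{thm:main}
Let $G$ be subcubic. The max-cut SDP of $(G,w)$ has a rank~1 solution if and only if one of the following mutually exclusive statements holds.
\begin{enumerate}
\item[(A)] There are a sign vector $x$ and a partition $V=K_1\sqcup\dots\sqcup K_k$ such that the optimal solutions are precisely the matrices
\[
X_{ij}=x_ix_jY_{ab}\quad(i\in K_a,\ j\in K_b),\qquad Y\in\cE_k .
\]
\item[(B)] The weights are polygonal.
\end{enumerate}
In case \textup{(A)}, each part induces a connected subgraph. The edges between different parts form vertex-disjoint cycles, whose vertices have degree three in $G$. Each of these cycles alternates between two parts, and its weights $c^x_{ij}$ alternate between a number and its negative.

In case \textup{(B)}, if $G\neq K_4$, the optimal solutions are precisely the matrices
\begin{equation}\label{eq:segment}
X(t)_{ij}=x_ix_j\,(1-t+t\,p_i\cdot p_j),\qquad 0\le t\le1 .
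\end{equation}
The rank is $1$ at $t=0$, is $2$ at $t=1$, and is $3$ in between.
\end{theorem}

\Cref{lem:cert} alone leaves $2^{n-1}$ cuts to be tested. The theorem reduces them to one.

\begin{corollary}\label{cor:round}
Let $G$ be subcubic with weights that are not polygonal. Let $z$ be any hyperplane rounding of any optimal solution. Then $(G,w)$ is exact if and only if $L^z\succeq0$.
\end{corollary}

It also extends the uniqueness statement of \Cref{thm:HLW}, now among solutions of all ranks.

\begin{corollary}\label{cor:rank}
Let $(G,w)$ be subcubic and exact.
\begin{enumerate}
\item[(i)] The optimal solution is unique, unless $w$ is polygonal or $|w_{ij}|$ is constant on some even cycle whose vertices all have degree three.
\item[(ii)] If $n>4$, then $w$ is polygonal if and only if the maximum cut is unique and the optimal solution is not.
\item[(iii)] Every optimal solution has rank at most $\max\{3,(n+8)/6\}$. This bound is attained whenever $n=6k-8$ with $k\ge3$.
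\end{enumerate}
\end{corollary}

\begin{example}
Let $n\ge8$ be a multiple of $4$. Take an $n$-cycle with unit weights, and join opposite vertices by edges of weight $1-\cos(2\pi/n)$. The regular $n$-gon and $x_i=(-1)^i$ show that these positive weights are polygonal. So the alternating cut is the only maximum cut, while there are optimal solutions of ranks $1$, $2$ and $3$.
\end{example}

For unit weights, exactness can be read off from the graph.

\begin{theorem}\label{thm:unit}
A subcubic graph with all weights equal to $1$ is exact if and only if deleting every edge that lies in two triangles leaves a bipartite graph.
\end{theorem}

\subsection{Deciding exactness}

\begin{theorem}\label{thm:alg}
Let $G$ be any graph with rational weights and with $h$ vertices of degree at least four. Exactness can be decided deterministically in time $2^h$ times a polynomial in the input length. If the instance is exact, a maximum cut and the number of maximum cuts are found in the same time.

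For exact subcubic instances with $n>4$, one can also determine in polynomial time which case of \Cref{thm:main} holds, the largest rank of an optimal solution, and whether the optimal solution is unique.
\end{theorem}

\begin{theorem}\label{thm:hard}
Deciding exactness is NP-complete for unweighted graphs of maximum degree four. Under the Exponential Time Hypothesis, the factor $2^h$ in \Cref{thm:alg} cannot be replaced by $2^{o(h)}$.
\end{theorem}

\subsection{Rank 1 solutions for series-parallel graphs}
For series-parallel graphs a polynomial time test is already known, since they are planar. Here we give a formula, with no restriction on the degrees.

A \emph{two-terminal series-parallel graph} is built from single edges by series and parallel composition. For $a,b\in\RR\cup\{-\infty\}$, define
\[
a*b=\begin{cases}ab/(a+b)&\text{if }a+b>0,\\ 0&\text{if }a=b=0,\\ -\infty&\text{otherwise.}\end{cases}
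\]
Give a single edge of weight $w$ the pair $(\kappa_+,\kappa_-)=(-w,w)$. If two graphs have pairs $(a_+,a_-)$ and $(b_+,b_-)$, give their parallel composition the pair $(a_++b_+,\,a_-+b_-)$, and their series composition the pair
\[
\bigl(\max\{a_+*b_+,\ a_-*b_-\},\ \max\{a_+*b_-,\ a_-*b_+\}\bigr).
\]

\begin{theorem}\label{thm:sp}
A two-terminal series-parallel graph is exact if and only if $\max\{\kappa_+,\kappa_-\}\ge0$. A graph with no $K_4$ minor is exact if and only if each of its blocks passes this test, and its optimal solution is then unique.
\end{theorem}

\begin{example}
View a cycle as an edge $m$ of least absolute weight in parallel with a path. One entry of the pair of the path is $(\sum_{i\ne m}1/|w_i|)^{-1}$. The other is less than $-|w_m|$, since $a*b<a$ for real $a<0$. The test becomes
\[
\Bigl(\sum_{i\ne m}1/|w_i|\Bigr)^{-1}\pm|w_m|\ge0,
\]
with the plus sign when the number of positive weights is even. This is \Cref{thm:HLW}.
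\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{A general lemma on partitions}
Let $S\succeq0$ have its nonzero off-diagonal entries exactly on the edges of $G$, and let $\cP$ be a partition of $V$. For $i\in V$ and $K\in\cP$, put
\[
a_{iK}=\sum_{j\in K}S_{ij}.
\]
Call $i$ \emph{balanced} if $a_{iK}=0$ for every $K$. Call $i$ \emph{spread} if the vertices of $N[i]$ lie in pairwise different parts. No vertex is both, since $S_{ii}>0$.

\begin{lemma}\label{lem:part}
\leavevmode
\begin{enumerate}
\item[(i)] If $B\subseteq V$ and $\sum_{j\in B}S_{ij}=0$ for all $i\in B$, then $S\one_B=0$.
\item[(ii)] Suppose that each vertex of a part $K$ is balanced or spread. Then no balanced vertex of $K$ is adjacent to a spread vertex of $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i) we have $\one_B^TS\one_B=0$, so $S\one_B=0$.

For (ii), let $B$ be the set of balanced vertices of $K$. The other vertices of $K$ are spread, so they have no neighbors in $K$. Hence $\sum_{j\in B}S_{ij}=a_{iK}=0$ for $i\in B$, and (i) gives $S\one_B=0$. If a spread vertex $v$ had a neighbor $i\in B$, then $i$ would be the only vertex of $N[v]$ in $K$. This would give $(S\one_B)_v=S_{vi}\ne0$.
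\end{proof}

\subsection{Rank 1 solutions for subcubic graphs}

\begin{proof}[Proof of \Cref{thm:main}]
We first show that either statement implies exactness, and then prove the converse.

\medskip\noindent\emph{Step 1: sufficiency.}
In case (A), take $Y$ to be the all-ones matrix.

In case (B), \Cref{thm:classical}(c) gives $L^x\succeq0$, so $xx^T$ is optimal. It also shows that $\ker L^x$ is the column space of the $n\times3$ matrix $P$ with rows $(1,p_i^T)$. The optimal solutions are therefore the matrices $D_xPMP^TD_x$ with $M\succeq0$ and unit diagonal. These include every $X(t)$, and all have rank at most~$3$.

The diagonal condition says that the quadratic polynomial
\[
(1,p^T)\,M\,(1,p^T)^T-1
\]
vanishes at every $p_i$. If $G\ne K_4$, these are at least five points of the unit circle, so the polynomial equals $t(|p|^2-1)$ for some $t$. Thus $M=\Diag(1-t,t,t)$, which proves \eqref{eq:segment} and the claim about ranks.

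The two cases exclude each other. Indeed, $X(1/2)$ has no off-diagonal entry equal to $\pm1$. If (A) held too, all parts would be singletons. The identity matrix would then be optimal, forcing the dual solution to be zero.

\medskip\noindent\emph{Step 2: all vertices are balanced or all are spread.}
Now let $(G,w)$ be exact. Switch so that $x=\one$ is optimal, and write $c_{ij}=c^{\one}_{ij}$ and $S=L^{\one}$. Take an optimal $X$ of largest rank, with Gram vectors $u_i$. Let $\cP$ be the partition of $V$ by equality of the $u_i$, and let $u_K$ be the common vector of the part $K$. From $S\one=0$ and \eqref{eq:cs},
\begin{equation}\label{eq:affine}
\sum_Ka_{iK}=0,\qquad \sum_Ka_{iK}u_K=0 .
\end{equation}
Any three or fewer distinct points of a sphere are affinely independent. So if $i$ is not balanced, at least four of the $a_{iK}$ are nonzero. As $|N[i]|\le4$, the vertex $i$ is then spread and has degree three.

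\Cref{lem:part}(ii) now applies to every part. Since $G$ is connected, either all vertices are balanced, or all are spread and $G$ is cubic.

\medskip\noindent\emph{Step 3: if all vertices are balanced, then \textup{(A)} holds.}
Here $S\one_K=0$ for each part, so all the matrices listed in (A) are optimal. Conversely, let $X'$ be optimal. Then $(X+X')/2$ is optimal with kernel $\ker X\cap\ker X'$, so the choice of $X$ gives $\ker X\subseteq\ker X'$. If $i,j$ lie in one part, then $e_i-e_j\in\ker X\subseteq\ker X'$. Hence $X'$ has the form given in (A).

Let $B$ be the vertex set of a component of the subgraph induced by a part $K$. By \Cref{lem:part}(i), the sign vector $\one-2\one_B$ lies in $\ker S$. It gives an optimal solution, so it is constant on $K$. Therefore $B=K$.

Suppose that $i\in K$ has a neighbor in another part $K'$. Since $i$ is balanced, a part that meets $N[i]$ contains at least two of its vertices. So $i$ has exactly one neighbor in $K$ and exactly two in $K'$, and the two edges to $K'$ have opposite weights. This proves the description of the edges between parts.

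\medskip\noindent\emph{Step 4: if all vertices are spread, the positive edges form a Hamiltonian cycle.}
Row $i$ of $S$ is an affine dependence, with nonzero coefficients, among four distinct unit vectors. If three coefficients had the same sign, one of these vectors would be a convex combination of the other three, which is impossible. So two coefficients are positive and two are negative. As $S_{ii}>0$ and $S_{ij}=-c_{ij}$, exactly two edges at $i$ have $c_{ij}>0$.

The edges with $c_{ij}>0$ thus form disjoint cycles covering $V$. Let $B$ be the vertex set of one of them. If $B\ne V$, then some edges leave $B$, and all of them have $c_{ij}<0$. This gives $\one_B^TS\one_B<0$, a contradiction. We may therefore label the vertices so that the positive edges form the cycle $1,2,\dots,n$. The negative edges form a perfect matching.

\medskip\noindent\emph{Step 5: the polygon $u_1\dots u_n$ is planar and convex.}
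Let $q_1\dots q_n$ be given by \Cref{thm:classical}(a). Passing from $u$ to $q$ preserves the lengths of the positive edges and shortens no negative edge. Since $S\succeq0$,
\[
0\le\sum_{ij\in E}c_{ij}|q_i-q_j|^2\le\sum_{ij\in E}c_{ij}|u_i-u_j|^2=\Tr(SX)=0 .
\]
Both inequalities are equalities. So every edge of $G$ has the same length in $q$ as in $u$, and both coordinate vectors of $q$ lie in $\ker S$.

Let $m$ be the vertex matched to $i$. For both $v=u$ and $v=q$ we now have
\[
c_{i,i-1}(v_{i-1}-v_i)+c_{i,i+1}(v_{i+1}-v_i)=-c_{im}(v_m-v_i).
\]
Taking squared norms expresses $(v_{i-1}-v_i)\cdot(v_{i+1}-v_i)$ through the weights and the lengths of the three edges at $i$. The polygons $u$ and $q$ therefore have the same angle at every vertex.

The points $u_{i-1},u_i,u_{i+1}$ are distinct points of a sphere, so they are not collinear. Hence $q$ is a nondegenerate convex polygon, and its exterior angles sum to $2\pi$. So do those of $u$. By \Cref{thm:classical}(b), $u$ is a strictly convex plane polygon. Its vertices lie on the circle in which its plane meets the unit sphere. Map this circle to the unit circle by a similarity. The equations $\sum_jc_{ij}(u_i-u_j)=0$ are preserved, so the weights are polygonal.
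\end{proof}

\begin{proof}[Proof of \Cref{cor:round}]
If the instance is exact, then (A) holds. For the Gram vectors of any optimal solution, $x_iu_i$ is constant on each part, and hence so is $x_iz_i$. Thus $zz^T$ is optimal. Both directions now follow from \Cref{lem:cert}.
\end{proof}

\begin{proof}[Proof of \Cref{cor:rank}]
In case (A) there are $2^{k-1}$ maximum cuts, the largest rank is $k$, and the optimal solution is unique exactly when $k=1$. If $k\ge2$, some edge joins two parts, and it lies on an even cycle of the kind described in (i). In case (B) with $n>4$, formula \eqref{eq:segment} gives one maximum cut and infinitely many optimal solutions. This proves (i) and (ii).

For (iii), the rank is at most $3$ in case (B), so consider (A) with $k\ge2$. Let $\ell_K$ count the vertices of $K$ with a neighbor outside $K$. They have degree one in the connected subgraph induced by $K$. Counting degrees gives $2(|K|-1)\le\ell_K+3(|K|-\ell_K)$, that is, $|K|\ge2\ell_K-2$. Since $G$ is connected, there are at least $k-1$ cycles between parts, each of length at least four. Therefore
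\[
n\ge2\sum_K\ell_K-2k\ge8(k-1)-2k=6k-8 .
\]

To attain the bound, take trees $T_1,\dots,T_k$. Let $T_1$ and $T_k$ be single edges, and let each of the others have four leaves and two vertices of degree three. There are $6k-8$ vertices in all. Group the leaves into pairs at distance at most two; the paths joining the pairs are edge-disjoint. Using each pair once, join a pair $a,a'$ of $T_r$ to a pair $b,b'$ of $T_{r+1}$, for each $r<k$, with
\[
c_{ab}=c_{a'b'}=1,\qquad c_{ab'}=c_{a'b}=-1 .
\]
Put $c=3$ on the tree edges, and let $w=-c$. The four joining edges contribute
\[
-2(f_a-f_{a'})(f_b-f_{b'})\ge-(f_a-f_{a'})^2-(f_b-f_{b'})^2
\]
to $f^TL^{\one}f$. Also, $(f_a-f_{a'})^2$ is at most twice the sum of the squared differences along the path from $a$ to $a'$. So $L^{\one}\succeq0$, and its kernel contains the indicator vector of each tree. Assigning orthonormal vectors to the trees gives an optimal solution of rank $k$.
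\end{proof}

\begin{proof}[Proof of \Cref{thm:unit}]
Suppose that $L^x\succeq0$, and let $uv$ be an edge with $x_u=x_v$. The entry $L^x_{uu}$ is the number of cut edges at $u$ minus the number of uncut edges at $u$. It is positive, so it equals $1$. Likewise $L^x_{vv}=1$, and $L^x_{uv}=1$. Hence $L^x(e_u-e_v)=0$. So $N[u]=N[v]$, this set has four vertices, and $uv$ lies in two triangles. Only cut edges survive the deletion.

Conversely, let $x$ be a bipartition of the surviving graph. The graph $K_4$ is exact, with the all-ones matrix as its dual solution, so assume $G\ne K_4$. Let a deleted edge $uv$ lie in the triangles $uva$ and $uvb$. Then $a$ and $b$ are not adjacent, and neither lies in another triangle. So the cycle $uavb$ survives, and the cycles arising from different deleted edges are edge-disjoint. We have $c^x=1$ on this cycle and $c^x_{uv}=-1$. Finally,
\[
(f_u-f_v)^2\le(f_u-f_a)^2+(f_a-f_v)^2+(f_u-f_b)^2+(f_b-f_v)^2 ,
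\]
since each of the two paths contributes at least half of the left side. Summing over the deleted edges gives $L^x\succeq0$.
\end{proof}

\subsection{Deciding exactness}
The next lemma is \cite[Proposition 2.2]{BCN}, stated there for nonnegative weights. We include the argument to cover weights of both signs.

\begin{lemma}\label{lem:dual}
Given integer weights, one can compute in polynomial time an integer matrix $\Diag(d)+W$ that is the dual optimal solution whenever $(G,w)$ is exact.
\end{lemma}

\begin{proof}
Let $\omega=\sum_{i,j}|W_{ij}|$ and let $S$ be dual optimal. Comparison with a diagonally dominant matrix gives $\Tr S\le\omega$. The feasible vectors $d$ in $[0,\omega+2]^n$ form a convex body, which contains the optimum and the unit ball about $(\omega+1)\one$. The ellipsoid method \cite{GLS} therefore finds in polynomial time a rational feasible $S'$ with $\Tr S'\le\Tr S+\varepsilon$, where $\varepsilon=1/(5(\omega+1))$.

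Suppose that $Sx=0$ for a sign vector $x$. Then $S$ has integer entries. Writing $S'-S=\Diag(\delta)$, we get
\[
|\delta|^2=|S'x|^2\le(\Tr S')\,x^TS'x=(\Tr S')\sum_i\delta_i\le(\omega+1)\varepsilon<\tfrac14 .
\]
Rounding the diagonal of $S'$ recovers $S$.
\end{proof}

\begin{lemma}\label{lem:four}
Let $1\le r\le4$ and let $a_1,\dots,a_r$ be nonzero. Suppose that $\sum_sa_sz_s=0$ has a solution in $\{\pm1\}^r$. Then either some product $z_sz_t$ with $s\ne t$ is the same in all such solutions, or $r=4$ and all the $|a_s|$ are equal.
\end{lemma}

\begin{proof}
Change signs so that the all-ones vector is a solution. Each nonconstant solution splits the coefficients into two sets of sum zero, each of size at least two. If there is at most one such splitting, some product is constant. Otherwise $r=4$ and, after relabeling, $a_1+a_2=a_3+a_4=a_1+a_3=0$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:alg}]
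Solutions on two graphs sharing one vertex can be aligned there by an orthogonal map. So a graph is exact if and only if its blocks are, and maximum cuts are chosen independently on the blocks; compare \cite{DP1,HLW}. Blocks with at most four vertices are handled by enumeration and \Cref{lem:cert}. Assume then that $G$ is $2$-connected and $n\ge5$.

Compute the matrix $S$ of \Cref{lem:dual}, and reject if it is not positive semidefinite. The instance is now exact if and only if $\ker S$ contains a sign vector. Let $H$ be the set of vertices of degree at least four. For each sign pattern on $H$, up to negation, we find all sign vectors $x\in\ker S$ whose restriction to $H$ is that pattern or its negative.

We maintain a partition $\cP$ and a sign vector $\sigma$ such that, for each such $x$, the product $\sigma_ix_i$ has a constant value $z_K$ on each part $K$. At the start, $H$ is one part (if it is nonempty), $\sigma$ extends the pattern, and the other parts are singletons. Define $a_{iK}$ using the matrix $S^\sigma=D_\sigma SD_\sigma$. For $i\notin H$, row $i$ of $Sx=0$ becomes the equation
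\[
\sum_Ka_{iK}z_K=0,
\]
which has at most four nonzero coefficients. If it has no solution in signs, discard the pattern. If it forces $z_Kz_{K'}=\eta$ for two distinct parts, multiply $\sigma$ by $\eta$ on $K'$ and merge the two parts. Repeat while either rule applies to some $i\notin H$. There are fewer than $n$ merges.

Suppose that the pattern survives, and let $K_0$ be the part containing $H$, with $K_0=\emptyset$ if $H=\emptyset$. By \Cref{lem:four}, each $i\notin H$ is balanced or \emph{tight}. Here tight means that $i$ is spread, has degree three, and satisfies $|S_{ij}|=S_{ii}$ for each neighbor $j$.

\emph{We claim that no vertex outside $H$ is tight.} Suppose that $v$ is. \Cref{lem:part}(ii) applies to every part other than $K_0$, so each neighbor of $v$ outside $K_0$ is tight. At most one neighbor lies in $K_0$, because $v$ is spread. Thus $v$ has two tight neighbors $a$ and $b$. From $S_{vv}=|S_{va}|=S_{aa}$ we see that one of $e_v\pm e_a$ lies in $\ker S$. Rows $v$ and $a$ agree up to sign, so $N[a]=N[v]$. In the same way $N[b]=N[v]$. The fourth vertex of $N[v]$ now separates $\{v,a,b\}$ from the remaining $n-4\ge1$ vertices. This contradicts $2$-connectivity and proves the claim.

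All vertices outside $H$ are therefore balanced. By \Cref{lem:part}(i), we have $S^\sigma\one_K=0$ for every part $K\ne K_0$. Consequently either all $2^{|\cP|}$ choices of the signs $z_K$ give a vector in $\ker S$, or none does. Testing whether $S\sigma=0$ tells which. There are at most $2^h$ patterns, and they account for disjoint sets of sign vectors. This proves the first assertion.

Now let $G$ be subcubic and exact with $n>4$, and let $x$ be a maximum cut. We claim that (B) holds if and only if $\ker L^x$ has a basis $\one,f,g$ for which the points $(f_i,g_i)$ are distinct and lie on an ellipse. Necessity follows from Step~1 of the proof of \Cref{thm:main}. Conversely, an affine map takes such points to distinct points $p_i$ of the unit circle. The matrix $X(1/2)$ of \eqref{eq:segment} is then optimal, which rules out (A) as in Step~1.

This condition does not depend on the choice of $f$ and $g$. It can be checked by rational linear algebra, since five distinct points of an ellipse lie on no other conic. In case (B) the largest rank is $3$. In case (A) it is the number $k$ for which there are $2^{k-1}$ maximum cuts. The optimal solution is unique exactly when the largest rank is~$1$.
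\end{proof}

\begin{proof}[Proof of \Cref{thm:hard}]
Membership in NP follows from \Cref{lem:cert}. Following \cite{B}, we encode not-all-equal constraints by a sum of squares that vanishes when the variables are orthonormal vectors.

Take a 3-SAT formula with three distinct variables in each clause. Regard truth values as signs, and add one new variable $z_0$ to every clause. The formula is satisfiable if and only if some assignment makes none of the resulting quadruples of literals constant. Indeed, negating the whole assignment lets us assume that $z_0$ is false.

For a variable $z$ with $r$ occurrences, take a path $v_1,\dots,v_{2r}$ labeled alternately $z$ and $-z$. For each quadruple, take two new copies of $K_4$, on $\{a,b,s,t\}$ and $\{c,d,s',t'\}$, and add the edge $ss'$. The vertices $a,b,c,d$ stand for the four literals. If one of them stands for a literal $\ell$ that is the $j$th occurrence of $z$, join it to whichever of $v_{2j-1},v_{2j}$ is labeled $-\ell$. The graph is simple and connected, and has maximum degree four. The matrix
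\[
S=\sum_Q\one_Q\one_Q^T+\sum_{ij}(e_i+e_j)(e_i+e_j)^T
\]
is dual feasible, where $Q$ runs over the copies of $K_4$ and $ij$ over the other edges.

Assign orthonormal vectors to the variables, and give the path and literal vertices the vectors indicated by their labels. In each clause put
\begin{align*}
u_s=-u_{s'}&=\tfrac12(u_c+u_d-u_a-u_b),\\
u_t=u_{t'}&=-\tfrac12(u_a+u_b+u_c+u_d).
\end{align*}
These are unit vectors, and the vectors sum to zero on every $Q$ and on every other edge. So $S$ is dual optimal, whatever the formula.

The graph is thus exact if and only if some sign vector $x$ sums to zero on these same sets. The edge conditions say that the literal vertices follow one assignment and that $x_{s'}=-x_s$. The signs $x_t$ and $x_{t'}$ can be chosen if and only if neither $(x_a,x_b,x_s)$ nor $(x_c,x_d,-x_s)$ is constant. A suitable $x_s$ exists if and only if $x_a,x_b,x_c,x_d$ are not all equal. Hence exactness is equivalent to satisfiability.

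A formula with $m$ clauses gives a graph with $O(m)$ vertices. Under the Exponential Time Hypothesis, 3-SAT cannot be solved in time $2^{o(m)}$ \cite{IPZ}. This gives the second assertion.
\end{proof}

\subsection{Rank 1 solutions for series-parallel graphs}

\begin{proof}[Proof of \Cref{thm:sp}]
For a graph with terminals $s,t$ and a sign vector $x$, let
\[
\gamma_x=\inf\{f^TL^xf: f_s=0,\ f_t=1\}\in\RR\cup\{-\infty\}.
\]
If $\gamma_x$ is finite, the infimum subject to $f_t-f_s=\tau$ is $\gamma_x\tau^2$. This follows by translation and scaling for $\tau\ne0$. For $\tau=0$, the form is nonnegative by continuity and vanishes on constants. In particular, $L^x\succeq0$ if and only if $\gamma_x\ge0$.

In a parallel composition the values of $\gamma_x$ add. In a series composition, finite values $a$ and $b$ give
\[
\inf_\tau\bigl(a\tau^2+b(1-\tau)^2\bigr)=a*b .
\]
If $a$ or $b$ is $-\infty$, then so is the result, as $\tau=1/2$ shows. The displayed formula also shows that $*$ is nondecreasing in each argument. Since $L^{-x}=L^x$, induction shows that $\kappa_\pm$ is the maximum of $\gamma_x$ over the sign vectors with $x_sx_t=\pm1$. The first assertion now follows from \Cref{lem:cert}. Every block of a graph with no $K_4$ minor is two-terminal series-parallel \cite{Duf}, and exactness is decided block by block.

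For uniqueness, switch so that $\one\one^T$ is optimal. It suffices to prove the following claim. If $S\succeq0$, $S\one=0$, and the (possibly disconnected) graph of $S$ has no $K_4$ minor, then unit vectors satisfying \eqref{eq:cs} agree across every edge.

If this graph has an edge, it has a vertex $v$ of degree one or two. By \eqref{eq:affine}, $v$ is balanced for the partition by equal vectors. Every part meeting $N[v]$ contains at least two of its vertices, so all vectors on $N[v]$ coincide. Now eliminate $v$ by a Schur complement. Off the diagonal, this changes only the entry between the two neighbors of $v$, if there are two. The new graph is a minor of the old one, and the hypotheses of the claim are preserved. Induction on the number of vertices completes the proof.
\end{proof}

\section{Future work}\label{sec:future}

The algorithm of \Cref{thm:alg} uses the ellipsoid method to find the dual solution. We do not know whether exactness on subcubic graphs can be decided in strongly polynomial time. It would also be interesting to determine which Hamiltonian cubic graphs carry polygonal weights. On all other subcubic graphs, \Cref{cor:round} holds for every choice of weights. Finally, for exact instances with a bounded number of vertices of higher degree we can count the rank~1 solutions, but we have no description of the solutions of higher rank.

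\begin{thebibliography}{99}

\bibitem{B} A.~Bhardwaj. The complexity of recognizing SDP exactness for the maximum cut problem. arXiv:2609.03508, 2026.

\bibitem{BCN} A.~Bhardwaj, C.~Chen, and V.~Narayanan. Optimal cuts and optimal faces of exact Max-Cut semidefinite relaxations. arXiv:2609.36827, 2026.

\bibitem{BGNP} A.~Bhardwaj, H.~Gogoi, V.~Narayanan, and A.~Pathapati. On exactness of SDP relaxation for the maximum cut problem. arXiv:2505.05200, 2025.

\bibitem{Con} R.~Connelly. Rigidity and energy. \emph{Invent. Math.}, 66:11--33, 1982.

\bibitem{DP2} C.~Delorme and S.~Poljak. Combinatorial properties and the complexity of a max-cut approximation. \emph{European J. Combin.}, 14:313--333, 1993.

\bibitem{DP1} C.~Delorme and S.~Poljak. Laplacian eigenvalues and the maximum cut problem. \emph{Math. Programming}, 62:557--574, 1993.

\bibitem{Duf} R.~J. Duffin. Topology of series-parallel networks. \emph{J. Math. Anal. Appl.}, 10:303--318, 1965.

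\bibitem{GW} M.~X. Goemans and D.~P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 42:1115--1145, 1995.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{HLW} D.~Hong, H.~Lee, and A.~Wei. Optimal solutions and ranks in the max-cut SDP. arXiv:2109.02238, 2021.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{LV} M.~Laurent and A.~Varvitsiotis. Positive semidefinite matrix completion, universal rigidity and the Strong Arnold Property. \emph{Linear Algebra Appl.}, 452:292--317, 2014.

\bibitem{Mil} J.~W. Milnor. On the total curvature of knots. \emph{Ann. of Math.}, 52:248--257, 1950.

\bibitem{MW} R.~Mirka and D.~P. Williamson. Max cut and semidefinite rank. \emph{Oper. Res. Lett.}, 53, 2024.

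\bibitem{Res} Yu.~G. Reshetnyak. Inextensible mappings in a space of curvature no greater than $K$. \emph{Siberian Math. J.}, 9:683--689, 1968.

\bibitem{Sal} G.~T. Sallee. Stretching chords of space curves. \emph{Geom. Dedicata}, 2:311--315, 1973.

\bibitem{VB} L.~Vandenberghe and S.~Boyd. Semidefinite programming. \emph{SIAM Rev.}, 38:49--95, 1996.

\bibitem{Yan} M.~Yannakakis. Node- and edge-deletion NP-complete problems. In \emph{Proc. 10th ACM Symposium on Theory of Computing}, pages 253--264, 1978.

\bibitem{ZB} D.~Zelazo and M.~B\"urger. On the definiteness of the weighted Laplacian and its connection to effective resistance. arXiv:1408.2187, 2014.

\end{thebibliography}
\end{document}
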